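# The Critical Step Size of Polyak-Ruppert Averaged Linear Stochastic Approximation with Markovian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, how large the step size of linear stochastic approximation (LSA) can be on a given reversible Markov chain in a given dimension $d$. The answer is $1/\tau_d$, where $\tau_d$ is the relaxation time of the chain acting on $d\times d$ matrix-valued functions with the spectral norm. Below this threshold we prove moment and high-probability bounds for the Polyak-Ruppert average, with the asymptotic covariance in the leading term. These bounds need neither reversibility, aperiodicity, uniform ergodicity nor bounded additive noise. Above the threshold we construct, on the same chain, well-conditioned problems where the average misses the optimal error by a factor $\exp(c\alpha\tau_d)$ at step size $\alpha$. The time $\tau_d$ is at most a constant times the mixing time, and can be finite when the mixing time is infinite. It exceeds the ordinary relaxation time by at most a factor of order $\log d$, and expanders attain this factor.

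## 1 Introduction

Let $(Z_k)_{k\ge0}$ be a Markov chain on a Polish space $\mathsf Z$, with kernel $\mathrm Q$ and invariant law $\pi$. Given $\mathbf A:\mathsf Z\to\mathbb R^{d\times d}$ and $\mathbf b:\mathsf Z\to\mathbb R^d$, put $\bar{\mathbf A}=\pi(\mathbf A)$ and $\bar{\mathbf b}=\pi(\mathbf b)$. LSA with step size $\alpha$ and its Polyak-Ruppert (PR) average estimate $\theta^\star=\bar{\mathbf A}^{-1}\bar{\mathbf b}$ by

$$
\theta_k=\theta_{k-1}-\alpha\{\mathbf A(Z_k)\theta_{k-1}-\mathbf b(Z_k)\},\qquad \bar\theta_n=\frac2n\sum_{k=n/2}^{n-1}\theta_k\quad(n\text{ even}).\tag{1}
$$

Averaging goes back to Ruppert (1988) and Polyak and Juditsky (1992). Temporal difference (TD) learning is the best-known Markovian instance of (1).

Most finite-time results for (1) are expressed through the mixing time $t_{\rm mix}$. Bhandari et al. (2018) and Srikant and Ying (2019) bounded the mean squared error, and Mou et al. (2024) obtained the instance-optimal leading term. The starting point of the present work is Durmus et al. (2022). For uniformly ergodic chains and bounded noise, they bounded the $p$-th moment of the PR error when $\alpha\lesssim1/(p\,t_{\rm mix}\log d)$, and they left unbounded noise open. Levin et al. (2025) treated Richardson-Romberg extrapolation under the same assumptions. Beyond uniform ergodicity, sufficient conditions based on drift functions or on the Poisson equation appear in Durmus et al. (2021b), Lauand et al. (2023) and Haque and Maguluri (2024).

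The dependence on $t_{\rm mix}$ is tight in the sense that some chains require it. This does not say what a given chain requires, or whether the dimension has to affect the step size at all. We answer both questions.

**Contributions and organization of the paper.** Section 2 introduces the matrix relaxation time $\tau_d$. Section 3 shows that $\tau_d$ can replace both $t_{\rm mix}$ and all the factors $\log d$ in the theory of Durmus et al. (2022). This holds for any chain with a spectral gap and under a moment condition on the noise (Theorem 1). Section 4 contains the main result, Theorem 2:

> For every reversible chain and every $d$, PR averaging keeps the $n^{-1/2}$ rate, uniformly over a class of well-conditioned test problems, if and only if $\alpha\tau_d=O(1)$.

To our knowledge, no earlier bound on the step size is matched by a lower bound on each individual reversible chain. All proofs are in the appendices, and Appendix A lists the notation.

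## 2 The matrix relaxation time and stochastic expansions

We write $|\cdot|$ for the Euclidean and spectral norms, and $\|X\|_p=\mathbb E^{1/p}|X|^p$. The chain is stationary unless stated otherwise. For a function $F$ on $\mathsf Z$ we put $\|F\|_p=\|F(Z_0)\|_p$.

**Definition.** The *matrix relaxation time* $\tau_d\in[1,\infty]$ is the smallest constant such that

$$
\|F-\pi(F)\|_2\le\tau_d\,\|F-\mathrm QF\|_2\quad\text{for all square-integrable }F:\mathsf Z\to\mathbb R^{d\times d}.\tag{2}
$$

Apart from the convention $\tau_1\ge1$, the number $1/\tau_1$ is the spectral gap of Chatterjee (2023). For reversible chains it is the usual spectral gap. Functions with values in a Euclidean space satisfy (2) with the constant $\tau_1$, so the dependence on $d$ comes from the spectral norm.

Spectral gaps with values in a normed space are familiar in metric geometry (Mendel and Naor, 2014; Naor, 2017). The arguments for the first bound in (b) and for (f) below follow ideas from that literature.

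**Proposition 1.**

- (a) $\tau_d$ is nondecreasing in $d$, and $\tau_{kd}\le k^2\tau_d$ for integers $k\geq 1$.
- (b) $\tau_d\le2\tau_1(4+\log_2d)$ and $\tau_d\le4t_{\rm mix}$.
- (c) If $(\zeta_k)$ is i.i.d. and independent of $(Z_k)$, the chain $(Z_{k-1},Z_k,\zeta_k)$ has matrix relaxation time at most $\tau_d+1$.
- (d) For the Gaussian autoregression on $\mathbb R$ with correlation $\rho\in(0,1)$, $\tau_d\asymp1/(1-\rho)$ for all $d$.
- (e) For the cyclic scan $z\mapsto z+1$ of $K$ states and for its lazy version, $\tau_d\asymp K$ for all $d$.
- (f) For the simple random walk on a $\Delta$-regular graph with at least $d$ vertices, $\tau_d\ge\log(d/4)/\{2\log(\Delta+1)\}$.

Part (c) covers TD learning, which is driven by pairs of successive states. The examples show that no single classical quantity describes $\tau_d$:

| Chain | $\tau_1$ | $\tau_d$ | $t_{\rm mix}$ |
|---|---|---|---|
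| Gaussian autoregression | $1/(1-\rho)$ | $1/(1-\rho)$ | $\infty$ |
| Cyclic scan of $K$ states | $K$ | $K$ | $\infty$ |
| Lazy cyclic scan | $K$ | $K$ | $K^2$ |
| Bounded-degree expander, $2\le d\le K$ vertices | $1$ | $\log d$ | $\log K$ |

All entries are up to constants.

**Expansions for LSA and LSA-PR.** Put $\tilde{\mathbf A}=\mathbf A-\bar{\mathbf A}$, $\varepsilon=\mathbf A\theta^\star-\mathbf b$ and $\tilde\theta_k=\theta_k-\theta^\star$. Let

$$
\Gamma_{j:k}=(\mathrm I-\alpha\mathbf A(Z_k))\cdots(\mathrm I-\alpha\mathbf A(Z_j)),
$$

with $\Gamma_{j:k}=\mathrm I$ for $j>k$. We use the first step of the expansion of Aguech et al. (2000). If $J_0=0$ and $J_k=(\mathrm I-\alpha\bar{\mathbf A})J_{k-1}-\alpha\varepsilon(Z_k)$, then

$$
\tilde\theta_n=\Gamma_{1:n}\tilde\theta_0+J_n-\alpha\sum_{j=1}^n\Gamma_{j+1:n}\tilde{\mathbf A}(Z_j)J_{j-1}.\tag{3}
$$

For $n=2m$ let $\bar\varepsilon_n=m^{-1}\sum_{k=m+1}^n\varepsilon(Z_k)$. Summing (1) gives

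$$
\bar{\mathbf A}(\bar\theta_n-\theta^\star)+\bar\varepsilon_n=\frac{\tilde\theta_m-\tilde\theta_n}{\alpha m}-\frac1m\sum_{k=m+1}^n\tilde{\mathbf A}(Z_k)\tilde\theta_{k-1}.\tag{4}
$$

**Assumptions.**

**A1.** For all $z$, $|\mathbf A(z)|\le1$ and $|\tilde{\mathbf A}(z)|\le1$. For some $a\in(0,1]$ and all $x$, $\langle x,\bar{\mathbf A}x\rangle\ge a|x|^2$.

**GAP.** $\tau_1<\infty$.

A1 is a normalization of the usual Hurwitz assumption. Suppose that $\mathbf A$ and $\tilde{\mathbf A}$ are bounded by $\mathrm C_{\mathbf A}$ and that $-\bar{\mathbf A}$ is Hurwitz. Let $\Lambda\succ0$ solve $\bar{\mathbf A}^\top\Lambda+\Lambda\bar{\mathbf A}=\mathrm I$, and let $\kappa_\Lambda$ be its condition number. After the change of variables $\theta\mapsto\Lambda^{1/2}\theta$ and a rescaling, A1 holds with $1/a=2|\Lambda|\kappa_\Lambda^{1/2}\mathrm C_{\mathbf A}$.

Under GAP, $\mathrm I-\mathrm Q$ is invertible on centered square-integrable functions (Lemma 1). For $\varepsilon\in L^2(\pi)$, the asymptotic covariance of the noise is

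$$
\Sigma=\pi(\varepsilon\varepsilon^\top+\varepsilon\hat\varepsilon^\top+\hat\varepsilon\varepsilon^\top),\qquad\hat\varepsilon=(\mathrm I-\mathrm Q)^{-1}\mathrm Q\varepsilon .
$$

## 3 Finite-time Moment and High-probability Bounds under a Spectral Gap

For $p\ge2$ define

$$
\alpha_p=\frac{2^{-11}a}{p\,\tau_d}.
$$

**Proposition 2 (stability).** Assume A1 and GAP. Let $p\ge2$ and $\alpha\le\alpha_p$. For all $j,n\ge0$ and every $\mathcal F_j$-measurable vector $x$,

$$
\|\Gamma_{j+1:j+n}\,x\|_p\le2e^{-a\alpha n/2}\|x\|_{2p}.
$$

The factor $1/p$ in $\alpha_p$ is needed even for independent data (Durmus et al., 2021a, Example 1). Bounding $\Gamma x$ rather than $|\Gamma|$ was used for TD learning by Samsonov et al. (2024). Here $x$ may depend on the current state of the chain, as (3) requires, and this is where $\tau_d$ enters.

Below, $c$ and $C$ are positive universal constants, and $\lesssim_a$ hides a factor $Ca^{-C}$.

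**Theorem 1.** Assume A1 and GAP. Let $p\ge2$, $\nu=\|\varepsilon\|_{32p}<\infty$ and $\theta_0\in\mathbb R^d$. Let $n$ be even with $N=n/(p\tau_d)\ge1$.

(a) If $\alpha=\alpha_{8p}N^{-2/3}$, then

$$
\|\bar{\mathbf A}(\bar\theta_n-\theta^\star)+\bar\varepsilon_n\|_p\lesssim_a\nu N^{-2/3}+|\theta_0-\theta^\star|\,e^{-ca^2N^{1/3}}.
$$

(b) Let $\bar\theta_n^{\rm RR}=2\bar\theta_n^{(\alpha)}-\bar\theta_n^{(2\alpha)}$ combine two runs on the same data. If $\alpha=\alpha_{8p}N^{-1/2}$, then

$$
\|\bar{\mathbf A}(\bar\theta^{\rm RR}_n-\theta^\star)+\bar\varepsilon_n\|_p\lesssim_a\nu\sqrt{\tau_1/\tau_d}\;N^{-3/4}+|\theta_0-\theta^\star|\,e^{-ca^2N^{1/2}}.
$$

(c) The leading term satisfies

$$
\|\bar\varepsilon_n\|_p\le C\sqrt{\frac{\operatorname{Tr}\Sigma+p|\Sigma|}{n}}+C\nu\Big(\frac{p\tau_1}{n}\Big)^{2/3},\qquad\Big|\|\bar\varepsilon_n\|_2-\sqrt{\frac{2\operatorname{Tr}\Sigma}{n}}\Big|\le\frac{4\tau_1\|\varepsilon\|_2}{n}.
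$$

For a uniformly ergodic chain and bounded noise, the remainder in (a) is at most of order $\|\varepsilon\|_\infty(p\,t_{\rm mix}/n)^{2/3}$. The remainder of Durmus et al. (2022, Theorem 3) is

$$
\|\varepsilon\|_\infty\{p\log n\,(t_{\rm mix}/n)^{2/3}+p^2t_{\rm mix}/n\}
$$

times powers of $\log d$. Theorem 1 also covers chains with $t_{\rm mix}=\infty$ and unbounded noise. Part (b) extends the analysis of the extrapolated estimator of Huo et al. (2023) and Levin et al. (2025) to this setting. We have not optimized the exponent $32p$ or the powers of $a$.

**Bounds for sums along the chain.** The last term of (4) is a sum with adapted, slowly varying weights.

**Proposition 3.** Assume GAP, and let $p\ge2$ and $\pi(F)=0$.

(a) Let $F$ take values in $\mathbb R^{d\times d}$ with $|F|\le1$. Let $(x_k)_{0\le k\le n}$ be adapted, with $\|x_k\|_{4p}\le\sigma$ and $\|x_k-x_{k-1}\|_{4p}\le w$. Then

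$$
\Big\|\sum_{k=1}^nF(Z_k)x_{k-1}\Big\|_p\le C\big(\sigma\sqrt{p\tau_dn}+w\tau_dn\big).
$$

(b) If $F$ takes values in $\mathbb R^d$, then $\|\sum_{k=1}^nF(Z_k)\|_p\le C\sqrt{p\tau_1n}\,\|F\|_{4p}$.

**Proposition 4.** Assume GAP. For $p\ge2$,

$$
\Big\|\sum_{k=1}^n\varepsilon(Z_k)\Big\|_p\le C\sqrt{n(\operatorname{Tr}\Sigma+p|\Sigma|)}+Cn^{1/3}(p\tau_1)^{2/3}\|\varepsilon\|_{4p}.
$$

Under an absolute spectral gap, Proposition 3(b) holds with $\|F\|_p$ and is due to Naor et al. (2019). Proposition 4 takes the place of the Rosenthal inequality for uniformly ergodic chains of Durmus et al. (2023).

**Bounds for the non-averaged LSA iterates.**

**Proposition 5.** Assume A1 and GAP. For $p\ge2$, $\alpha\le\alpha_p$ and $n\ge0$,

$$
\|\theta_n-\theta^\star\|_p\le2e^{-a\alpha n/2}|\theta_0-\theta^\star|+Ca^{-5/2}\sqrt{\alpha p\tau_1}\,\|\varepsilon\|_{8p}.
$$

**Outline of the proof of Theorem 1.** Under GAP, the Poisson equation for $\tilde{\mathbf A}$ may have an unbounded solution. We correct the Lyapunov function $|x|^{2p}$ by a discounted solution, in the tradition of perturbed Lyapunov functions (Kushner and Yin, 2003). The discount keeps the correction bounded, while (2) makes it small in $L^2(\pi)$. The remaining error is a scalar function of the current state, which a Feynman-Kac estimate absorbs. This proves Propositions 2–4, and the theorem follows from (3) and (4).

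The moment bounds give a deviation bound from a non-stationary start.

**Corollary 1.** Let $Z_0$ have law $\xi$ with $\mathrm d\xi/\mathrm d\pi\in L^2(\pi)$. For $\delta\in(0,1)$ put $p=2\log(e\|\mathrm d\xi/\mathrm d\pi\|_2/\delta)$. Under the conditions of Theorem 1(a), with probability at least $1-\delta$,

$$
|\bar{\mathbf A}(\bar\theta_n-\theta^\star)|\le C\sqrt{\frac{\operatorname{Tr}\Sigma+p|\Sigma|}{n}}+Ca^{-C}\Big\{\nu\Big(\frac{p\tau_d}{n}\Big)^{2/3}+|\theta_0-\theta^\star|e^{-ca^2N^{1/3}}\Big\}.
$$

For a uniformly ergodic chain, any initial law can be handled by discarding the first $t_{\rm mix}\lceil\log_4(1/\delta)\rceil$ observations. The remaining trajectory is within total variation distance $\delta$ of a stationary one.

## 4 The Critical Step Size of a Markov Chain

Fix $\mathrm Q$ and $d$. A *test problem* consists of a function $\mathbf A$ satisfying A1 with $a=2^{-9}$ and a measurable field of unit vectors $v:\mathsf Z\to\mathbb R^d$. The right-hand side observed at time $k$ is $\zeta_kv(Z_k)$, where the $\zeta_k$ are independent uniform signs, independent of the chain. The algorithm starts at the solution, $\theta_0=\theta^\star=0$.

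The additive noise of a test problem is a martingale difference of norm one, so $\operatorname{Tr}\Sigma=1$. The central limit theorem therefore predicts an error of order $n^{-1/2}$, whatever the chain and the dimension. Define

$$
\operatorname{Amp}(\alpha)=\sup_{\mathbf A,v,n}\|\Gamma_{1:n}v(Z_0)\|_2,\qquad\operatorname{Loss}(\alpha)=\sup_{\mathbf A,v,n}\sqrt n\,\|\bar\theta_n-\theta^\star\|_2 .
$$

The first quantity measures the failure of stability. The second measures the loss of statistical efficiency.

**Theorem 2.** There are universal constants $c,C>0$ such that the following holds for every $\mathrm Q$, every $d\ge1$ and every $\alpha\in(0,1]$.

(a) If $\alpha\tau_d\le c$, then $\operatorname{Amp}(\alpha)\le2$ and $\operatorname{Loss}(\alpha)\le C$.

(b) Suppose that $\mathrm Q$ is reversible, or that $2^{16}\tau_1\le\tau_d<\infty$. If $\alpha\tau_d\ge C$, then

$$
\operatorname{Amp}(\alpha)\ge e^{c\alpha\tau_d}\qquad\text{and}\qquad\operatorname{Loss}(\alpha)\ge e^{c\alpha\tau_d}.
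$$

When $2^{16}\tau_1\le\tau_d<\infty$, this loss occurs at every even $n\ge\tau_d$, for a test problem that may depend on $n$.

Theorem 2 and Proposition 1 have three consequences.

1. A reversible chain admits a step size that works uniformly over test problems if and only if it has a spectral gap.
2. If the step size is set from the mixing time, no dependence on $d$ is needed.
3. If it is set from the relaxation time, a factor $1/\log d$ is sufficient and in general necessary. On a bounded-degree expander with at least $d$ vertices, a fixed step size $\alpha$ loses a factor $d^{c'\alpha}$ for large $d$. Here $c'$ depends only on the degree.

Part (b) makes no claim for non-reversible chains with $\tau_d<2^{16}\tau_1$ or $\tau_1=\infty$. In the first of these cases, part (a) already gives a dimension-free step size of order $1/\tau_1$.

**Outline of the proof of Theorem 2.** If the chain is reversible and $\tau_d$ is comparable to $\tau_1$, it has a set that it leaves slowly, and a scalar problem is unstable. In the remaining case we turn a nearly extremal function in (2) into an LSA problem.

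**Proposition 6.** Suppose that $2^{16}\tau_1\le\tau_d<\infty$, and put $d'=\lfloor d/4\rfloor$. There are a symmetric $\mathbf A_0:\mathsf Z\to\mathbb R^{2d'\times2d'}$ satisfying A1 with $a=1/8$ and a unit vector field $v$ with the following property. For $\alpha_0\in(0,1/2]$, let $x_0=v(Z_0)$ and $x_k=(\mathrm I-\alpha_0\mathbf A_0(Z_k))x_{k-1}$. Then

$$
\mathbb P\big(|x_\ell|\ge e^{\alpha_0\ell/10}\big)\ge\tfrac12\qquad\text{for }1\le\ell\le\tau_d/1000 .
$$

The construction makes each LSA step a step of the power method for $F(Z_k)$, where $F$ is nearly extremal. Such a step cannot decrease the Rayleigh quotient. A move of the chain decreases it by only $O(1/\tau_d)$ on average. The iterate therefore follows an expanding direction for a time of order $\tau_d$.

Averaging could cancel this growth. To rule that out, we add a slow rotation and choose its frequency by Parseval's identity.

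## Appendix A Notations and Constants

The chain is Markov with respect to a filtration $(\mathcal F_k)$. Inequalities between functions hold $\pi$-almost everywhere. The constants $c,C$ may change from line to line.

| Symbol | Meaning |
|---|---|
| $t_{\rm mix}$ | Least $t$ such that $\mathrm Q^k(z,\cdot)$ and $\mathrm Q^k(z',\cdot)$ are within total variation distance $4^{-\lfloor k/t\rfloor}$ for all $k,z,z'$ |
| $\mathrm R_\eta$ | Resolvent $(1+\eta-\mathrm Q)^{-1}=\sum_{j\ge0}(1+\eta)^{-j-1}\mathrm Q^j$, for $\eta>0$ |
| $\mathrm P_\eta$ | $\eta\mathrm R_\eta$, a Markov kernel that preserves $\pi$ |
| $q$, $\varphi$ | $q=2p$ and $\varphi(y)=\lvert y\rvert^q$ |

The kernel $\mathrm P_\eta$ contracts every $L^r(\pi)$, for functions with values in any normed space. Moreover,

$$
(\mathrm I-\mathrm Q)\mathrm R_\eta=\mathrm I-\mathrm P_\eta,\qquad\mathrm Q(F+U)=(1+\eta)U\quad\text{if }U=\mathrm R_\eta\mathrm QF.\tag{5}
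$$

Lemmas 1–3 are stated and proved in Appendix E. They depend only on (2) and (5).

## Appendix B Relaxation time bounds

### Proof of Proposition 1

(a) For monotonicity, pad $F$ with zeros. For the second claim, split $F$ into $k^2$ blocks of size $d$ and apply (2) to each block.

(b) Assume $\tau_1<\infty$. Let $F$ be centered and $\eta=1/(4\tau_1)$. Lemma 1 in the Hilbert-Schmidt norm gives

$$
\|\mathrm P_\eta^jF\|_2\le\min(1,\sqrt d\,2^{-j})\|F\|_2 .
$$

Summing the series for $(\mathrm I-\mathrm Q)^{-1}$ in Lemma 1 gives the first bound.

For the second bound, note that $\|F\|_2\le m\|F-\mathrm QF\|_2+\|\mathrm Q^mF\|_2$. Hence

$$
\tau_d\le2m\quad\text{if }\|\mathrm Q^mF\|_2\le\tfrac12\|F\|_2\text{ for all centered }F.\tag{6}
$$

For $m=2t_{\rm mix}$, the measure $|\mathrm Q^m(z,\cdot)-\pi|$ has mass at most $1/8$ and is dominated by $\mathrm Q^m(z,\cdot)+\pi$. By Cauchy-Schwarz, $|\mathrm Q^mF|^2\le\frac18\{\mathrm Q^m|F|^2+\pi(|F|^2)\}$. Integrate and apply (6).

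(c) Let $\mathrm Q'$ be the extended kernel and let $F$ be centered. The function $\mathrm Q'F$ depends only on the coordinate $Z_k$, and $\mathrm Q'$ acts on such functions as $\mathrm Q$. Thus

$$
\|F\|_2\le\|F-\mathrm Q'F\|_2+\tau_d\|\mathrm Q'(F-\mathrm Q'F)\|_2\le(1+\tau_d)\|F-\mathrm Q'F\|_2 .
$$

(d) The chain is reversible with eigenvalues $\rho^j$, $j\geq0$, so $\tau_1=1/(1-\rho)$. By Cauchy-Schwarz, for centered $F$,

$$
\|\mathrm Q^mF\|_2^2\le\|\mathrm Q^m-\pi\|_{\rm HS}^2\|F\|_2^2=\frac{\rho^{2m}}{1-\rho^{2m}}\|F\|_2^2 .
$$

Apply (6) with $m=\lceil1/(1-\rho)\rceil$.

(e) The identity $\pi=K^{-1}\sum_{j<K}\mathrm Q^j$ gives $\tau_d\le K$. The first Fourier mode gives $\tau_1\ge K/7$. Laziness divides $\mathrm I-\mathrm Q$ by two.

(f) We may assume $d>4$. Put $r=\log(d/4)/\log(\Delta+1)$. Partition the vertices into nonempty sets $S_1,\dots,S_d$ with $\pi(S_i)\le2/d$, and let $f_i=(r-\operatorname{dist}(\cdot,S_i))_+$. Then

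$$
\pi(f_i)\le r(2/d)(\Delta+1)^r=r/2,\qquad|f_i-\mathrm Qf_i|\le1 .
$$

At each vertex some $f_i$ equals $r$. So $F=\operatorname{diag}(f_1,\dots,f_d)$ satisfies $|F-\pi(F)|\ge r/2$ and $|F-\mathrm QF|\le1$. ∎

## Appendix C Upper bounds

### C.1 Proof of Proposition 2

By stationarity we may take $j=0$, and we may assume $x\in L^{2p}$. Put $x_k=\Gamma_{1:k}x$ and

$$
\beta=q\alpha\le2^{-10}a/\tau_d,\qquad\eta=2\beta,\qquad U=\mathrm R_\eta\mathrm Q\tilde{\mathbf A},\qquad u=|U|.
$$

Then $u\le1/\eta$, and $\|u\|_2\le2\tau_d$ by Lemma 1.

For a matrix $M$ let $\psi_M(y)=\langle\nabla\varphi(y),My\rangle=q|y|^{q-2}\langle y,My\rangle$. We have

$$
|\psi_M(y)|\le q|M|\varphi(y),\qquad|\nabla\psi_M(y)|\le q^2|M||y|^{q-1},\qquad|\nabla^2\varphi(y)|\le q^2|y|^{q-2}.
$$

Define $W_k=\varphi(x_k)-\alpha\psi_{U(Z_k)}(x_k)$. Since $\beta u\le1/2$,

$$
\tfrac12\varphi(x_k)\le W_k\le\tfrac32\varphi(x_k).\tag{7}
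$$

We have $|x_{k+1}-x_k|\le\alpha|x_k|$ and $(1+\alpha)^q\le2$. Taylor's formula therefore gives

$$
\varphi(x_{k+1})\le\varphi(x_k)-\alpha\psi_{\mathbf A(Z_{k+1})}(x_k)+\beta^2\varphi(x_k),
$$

$$
\alpha\big|\psi_{U(Z_{k+1})}(x_{k+1})-\psi_{U(Z_{k+1})}(x_k)\big|\le2\beta^2u(Z_{k+1})\varphi(x_k).
$$

By (5), $\mathrm Q(\mathbf A+U)=\bar{\mathbf A}+U+\eta U$. By A1, $\alpha\psi_{\bar{\mathbf A}}\ge\beta a\varphi$. Hence

$$
\mathbb E[W_{k+1}\mid\mathcal F_k]\le W_k-\beta a\,\varphi(x_k)+\beta^2(1+2u+2\mathrm Qu)(Z_k)\,\varphi(x_k).
$$

Put $g=3\beta^2(1+2u+2\mathrm Qu)$. By (7) and $1-2\beta a/3\ge2/3$,

$$
\mathbb E[W_{k+1}\mid\mathcal F_k]\le(1-2\beta a/3)(1+g(Z_k))W_k .
$$

With $D_n=\prod_{k<n}(1+g(Z_k))$, it follows that $\mathbb E[\varphi(x_n)/D_n]\le3e^{-2\beta an/3}\,\mathbb E\varphi(x)$.

Now $\|g\|_\infty\le8\beta\le1/(8\tau_1)$ and $4\|g\|_2\le108\beta^2\tau_d\le\beta a/6$. Lemma 2 gives $\mathbb ED_n\le2e^{\beta an/6}$. By Cauchy-Schwarz,

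$$
\|x_n\|_p^q\le\mathbb E[\varphi(x_n)/D_n]\;\mathbb ED_n\le6e^{-\beta an/2}\|x\|_q^q .
$$

Take $q$-th roots. ∎

### C.2 Proof of Proposition 3

We prove both parts together. In (a), let $\tau=\tau_d$. In (b), normalize $\|F\|_{4p}=1$ and let $\tau=\tau_1$, $x_k\equiv1$, $\sigma=1$, $w=0$.

If $n\le2^{16}q\tau$, Minkowski's inequality suffices. Otherwise put $s=\sqrt{q\tau n}$ and $\eta=q/s$. Then

$$
\eta^2\tau=q/n,\qquad\eta\tau\le2^{-8},\qquad s/\eta=\tau n,\qquad s\ge q .
$$

Define

$$
U=\mathrm R_\eta\mathrm QF,\qquad B=1+|F|+\eta|U|,\qquad T=1+|U|/B .
$$

In (a) we have $B\le3$, and in (b) we have $\|B\|_{4p}\le3$. In both cases $T\le2/\eta$, and $\|T\|_2\le3\tau$ by Lemma 1.

Write $F_k=F(Z_k)$, and similarly for other functions. Let

$$
y_k=\sum_{j=1}^kF_jx_{j-1},\qquad W_k=\varphi(y_k)+\langle\nabla\varphi(y_k),U_kx_k\rangle,
$$

$$
X_0=0,\qquad X_{k+1}=s(B_k+B_{k+1})\big(|x_k|+|x_{k+1}|+|x_{k+1}-x_k|/\eta\big).
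$$

Then $\|X_k\|_{4p}\le C(\sigma s+w\tau n)$. We check the conditions of Lemma 3 with $Y_k=2X_k$.

Since $q|U|\le sB$,

$$
|W_k-\varphi(y_k)|\le|y_k|^{q-1}X_k\le\tfrac12|y_k|^q+\tfrac12(2X_k)^q .
$$

The last step follows by separating the cases $X_k\le|y_k|/2$ and $X_k>|y_k|/2$. This proves condition (i).

Next,

$$
\begin{aligned}
W_{k+1}-W_k={}&\big\{\varphi(y_{k+1})-\varphi(y_k)-\langle\nabla\varphi(y_k),F_{k+1}x_k\rangle\big\}\\
&+\langle\nabla\varphi(y_{k+1})-\nabla\varphi(y_k),U_{k+1}x_{k+1}\rangle\\
&+\langle\nabla\varphi(y_k),U_{k+1}(x_{k+1}-x_k)\rangle\\
&+\langle\nabla\varphi(y_k),(F_{k+1}+U_{k+1}-U_k)x_k\rangle .
\end{aligned}
$$

Let $M=\max(|y_k|,X_{k+1})$. On the segment $[y_k,y_{k+1}]$ the norm is at most $(1+1/q)M$, so $|\nabla^2\varphi|\le eq^2M^{q-2}$ there. Using $q=\eta s$, the first three terms are at most

$$
\tfrac e2\eta^2M^q,\qquad e\eta^2T_{k+1}M^q,\qquad\eta^2T_{k+1}M^q .
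$$

By (5), the conditional mean of the fourth term is $\eta\langle\nabla\varphi(y_k),U_kx_k\rangle\le\eta^2T_kM^q$.

So condition (ii) holds with $G=4\eta^2T$. This function satisfies $\|G\|_\infty\le8\eta\le1/(32\tau_1)$ and $\|G\|_2\le12q/n$. Lemma 3 completes the proof. ∎

### C.3 Proof of Proposition 4

**Scalar case.** Let $f$ be real and centered, with $\|f\|_{4p}=1$. Write $\tau=\tau_1$, $\hat f=(\mathrm I-\mathrm Q)^{-1}\mathrm Qf$ and $\sigma_f^2=\pi(f^2+2f\hat f)$. Put

$$
\eta=\{q/(n\tau^2)\}^{1/3},\qquad s=q/\eta=n^{1/3}(q\tau)^{2/3},\qquad y_k=\sum_{j=1}^kf(Z_j).
$$

We claim that

$$
\|y_n\|_p\le C(\sigma_f\sqrt{pn}+s).\tag{8}
$$

If $\eta\tau>2^{-9}$, then $n\le Cs$ and Minkowski's inequality suffices. So assume $\eta\tau\le2^{-9}$. Define

$$
U=\mathrm R_\eta(\mathrm I+\mathrm P_\eta)\mathrm Qf,\quad r=\mathrm P_\eta^2\mathrm Qf,\quad K=f^2+2fU,\quad V=\mathrm R_\eta\mathrm Q(K-\pi(K)).
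$$

By (5),

$$
\mathrm Q(f+U)=U+r,\qquad\mathrm Q(K+V)=\pi(K)+(1+\eta)V.\tag{9}
$$

Lemma 1 gives $\|r\|_2\le4\eta^2\tau^2$ and $\|U\|_4\le C\tau$. Hence $\|K\|_2\le C\tau$ and $\|V\|_2\le C\tau^2$.

Since $\hat f-U=(\mathrm I-\mathrm Q)^{-1}r$, we have $|\pi(K)-\sigma_f^2|\le8\eta^2\tau^3$. As $qn\eta^2\tau^3=s^2\eta\tau$, this gives

$$
qn|\pi(K)|\le qn\sigma_f^2+s^2.\tag{10}
$$

Put $B=1+|f|+|r|+\eta|U|+\eta|V|^{1/2}$. Contractivity of $\mathrm P_\eta$ and $\mathrm Q$ gives $\|r\|_{4p}\le1$ and $\|\eta U\|_{4p}\le2$. Then $\|\eta K\|_{2p}\le5$ and $\|\eta^2V\|_{2p}\le10$. Thus $\|B\|_{4p}\le9$.

Let $X_0=0$ and

$$
W_k=\varphi(y_k)+\varphi'(y_k)U_k+\tfrac12\varphi''(y_k)V_k,\qquad X_{k+1}=s(B_k+B_{k+1})+\sqrt{qn|\pi(K)|}.
$$

Since $q\ge4$, the function $\varphi$ is $C^3$, with $|\varphi^{(j)}(y)|\le q^j|y|^{q-j}$ for $j\le3$. Therefore

$$
|W_k-\varphi(y_k)|\le|y_k|^{q-1}X_k+\tfrac12|y_k|^{q-2}X_k^2\le\tfrac12|y_k|^q+\tfrac12(4X_k)^q .
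$$

This is condition (i) of Lemma 3 with $Y_k=4X_k$.

Let $M=\max(|y_k|,X_{k+1})$. Taylor's formula gives

$$
W_{k+1}=\varphi(y_k)+\varphi'(y_k)(f+U)_{k+1}+\tfrac12\varphi''(y_k)(K+V)_{k+1}+\mathrm{Rem},
$$

where

$$
|\mathrm{Rem}|\le eq^3M^{q-3}\big(|f|^3+f^2|U|+|f||V|\big)_{k+1}\le e\eta^3\Big(1+\frac{|U|}B+\frac{|V|}{B^2}\Big)_{k+1}M^q .
$$

By (9), the conditional mean of $W_{k+1}-W_k-\mathrm{Rem}$ is

$$
\varphi'(y_k)r_k+\tfrac12\varphi''(y_k)\{\pi(K)+\eta V_k\}\le\Big(\eta\frac{|r|}B+\frac qn+\eta^3\frac{|V|}{B^2}\Big)_kM^q .
$$

So condition (ii) holds with

$$
G=\frac qn+\eta\frac{|r|}B+3\eta^3\Big(1+\frac{|U|}B+\frac{|V|}{B^2}\Big).
$$

The definition of $B$ gives $G\le11\eta\le1/(32\tau)$. Since $B\ge1$, we also have $\|G\|_2\le C\eta^3\tau^2=Cq/n$. Lemma 3 and (10) prove (8).

**Vector case.** We embed Euclidean space into $L^p$, as Naor et al. (2019) do. Let $\gamma$ be a standard Gaussian vector independent of the chain. Let $m_r\asymp\sqrt r$ be the $L^r$ norm of a standard normal variable.

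Apply (8), with its normalization removed, to $f=\langle\gamma,\varepsilon\rangle$. Taking the $L^p$ norm in $\gamma$ and using Jensen's inequality in the last term,

$$
m_p\Big\|\sum_{k=1}^n\varepsilon(Z_k)\Big\|_p\le C\sqrt{pn}\,\|\Sigma^{1/2}\gamma\|_p+Cs\,m_{4p}\|\varepsilon\|_{4p}.
$$

Gaussian concentration gives $\|\Sigma^{1/2}\gamma\|_p\le C\sqrt{\operatorname{Tr}\Sigma+p|\Sigma|}$. Divide by $m_p$. ∎

### C.4 Proof of Proposition 5

Since $\alpha\le a$, we have $|\mathrm I-\alpha\bar{\mathbf A}|^2\le1-2a\alpha+\alpha^2\le e^{-a\alpha}$. Let $S_{j:n}=\sum_{k=j}^n\varepsilon(Z_k)$. Summation by parts gives

$$
-J_n=\alpha(\mathrm I-\alpha\bar{\mathbf A})^{n-1}S_{1:n}+\alpha^2\sum_{j=2}^n(\mathrm I-\alpha\bar{\mathbf A})^{n-j}\bar{\mathbf A}S_{j:n}.
$$

By Proposition 3(b), $\|S_{j:n}\|_{2p}\le C\sqrt{p\tau_1(n-j+1)}\,\|\varepsilon\|_{8p}$. Hence

$$
\sup_n\|J_n\|_{2p}\le Ca^{-3/2}\sqrt{\alpha p\tau_1}\,\|\varepsilon\|_{8p}.
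$$

The vector $\tilde{\mathbf A}(Z_j)J_{j-1}$ is $\mathcal F_j$-measurable. Apply Proposition 2 to each product in (3), and use $\alpha\sum_{k\ge0}e^{-a\alpha k/2}\le C/a$. ∎

### C.5 Proof of Theorem 1 and Corollary 1

In both (a) and (b) we have $2\alpha\le\alpha_{4p}$. By Proposition 5, for $k\ge n/2$ and for either step size $\alpha$ or $2\alpha$,

$$
\|\tilde\theta_k\|_{4p}\le\sigma:=Ca^{-5/2}\nu\sqrt{\alpha p\tau_1}+2e^{-a\alpha n/4}|\tilde\theta_0| .
$$

(a) By (1), $\|\tilde\theta_k-\tilde\theta_{k-1}\|_{4p}\le\alpha(\sigma+\nu)$ for $k>n/2$. Applying Proposition 3(a) in (4) gives

$$
\|\bar{\mathbf A}(\bar\theta_n-\theta^\star)+\bar\varepsilon_n\|_p\le C\sigma\Big(\frac1{\alpha n}+\sqrt{\frac{p\tau_d}n}+\alpha\tau_d\Big)+C\alpha\tau_d\nu.\tag{11}
$$

Here $\alpha n=2^{-14}aN^{1/3}$ and $\alpha p\tau_d\le N^{-2/3}$. The bracket is thus $\lesssim_aN^{-1/3}$, and (a) follows.

(b) Put $x_k=2\tilde\theta_k^{(\alpha)}-\tilde\theta_k^{(2\alpha)}$. The additive noise cancels in the increments:

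$$
x_k-x_{k-1}=-2\alpha\mathbf A(Z_k)\big(\tilde\theta^{(\alpha)}_{k-1}-\tilde\theta^{(2\alpha)}_{k-1}\big).
$$

So Proposition 3(a) applies with $3\sigma$ in place of $\sigma$ and with $w=4\alpha\sigma$. Combining the two instances of (4), we obtain (11) for $\bar\theta^{\rm RR}_n$ without its last term. Now $\alpha n=2^{-14}aN^{1/2}$ and $\alpha p\tau_d\le N^{-1/2}$. The bracket is $\lesssim_aN^{-1/2}$, and (b) follows.

(c) The first bound is Proposition 4. For the second, $\varepsilon(Z_k)+\hat\varepsilon(Z_k)-\hat\varepsilon(Z_{k-1})$ is a stationary martingale difference with covariance $\Sigma$. The added terms telescope, and $\|\hat\varepsilon\|_2\le\tau_1\|\varepsilon\|_2$.

For Corollary 1, combine Markov's inequality $\mathbb P_\pi(|X|>e\|X\|_p)\le e^{-p}$ with the bound $\mathbb P_\xi(\cdot)\le\|\mathrm d\xi/\mathrm d\pi\|_2\,\mathbb P_\pi(\cdot)^{1/2}$. ∎

## Appendix D Lower bounds

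### D.1 Proof of Proposition 6

**A nearly extremal function.** Since $\tau_3\le9\tau_1$, the assumption forces $d\ge4$. Then $d\le7d'$, and Proposition 1(a) gives $\tau_{d'}\ge\tau_d/49>1$. Choose a centered $F_0:\mathsf Z\to\mathbb R^{d'\times d'}$ with $\|F_0\|_2=1$ and $\|F_0-\mathrm QF_0\|_2\le50/\tau_d$. Put

$$
F=\begin{pmatrix}0&F_0\\F_0^\top&0\end{pmatrix},\qquad f=|F|,\qquad r=|F-\mathrm QF| .
$$

Then $F$ is symmetric and centered, and its largest eigenvalue is $f$. Also $\|f\|_2=1$ and $\|r\|_2\le50/\tau_d$. Let $v(z)$ be a measurable choice of unit eigenvector of $F(z)$ for the eigenvalue $f(z)$.

**Its norm is nearly constant.** The triangle inequality gives $f\le\mathrm Qf+r$, that is, $(1+\eta-\mathrm Q)f\le\eta f+r$. Applying the positive operator $\mathrm R_\eta$ yields $f\le\mathrm P_\eta f+\mathrm R_\eta r$. With $\eta=5(\tau_1\tau_d)^{-1/2}$, Lemma 1 gives

$$
\|(f-\pi(f))_+\|_2\le2\eta\tau_1+\frac{50}{\eta\tau_d}=20\sqrt{\tau_1/\tau_d}\le\frac1{12}.\tag{12}
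$$

Since $\|f\|_2=1$, it follows that $11/12\le\pi(f)\le1$.

**The problem.** Define

$$
H=f\mathrm I-F,\qquad\check H=\frac{H}{\max(f,1)},\qquad\mathbf A_0=\tfrac12\check H-\tfrac14\mathrm I .
$$

Then $0\preceq\check H\preceq H$ and $\check H\preceq2\mathrm I$. Moreover $\pi(H)=\pi(f)\mathrm I$ and $|H-\check H|\le2(f-1)_+$. By (12), $\pi(\check H)\succeq\frac34\mathrm I$. Thus $-\frac14\mathrm I\preceq\mathbf A_0\preceq\frac34\mathrm I$ and $\pi(\mathbf A_0)\succeq\frac18\mathrm I$, which proves A1.

**The Rayleigh quotient.** The matrices $\mathrm I-\alpha_0\mathbf A_0(z)$ are positive definite, so $u_k=x_k/|x_k|$ is well defined. For fixed $z$ we have $\mathrm I-\alpha_0\mathbf A_0(z)=h_z(F(z))$, where $h_z$ is affine, increasing, and positive on the spectrum of $F(z)$.

Let $\mu$ be the spectral measure of $F(Z_{k+1})$ at $u_k$, and let $h=h_{Z_{k+1}}$. Two increasing functions are nonnegatively correlated under $\mu$. Hence

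$$
\langle u_{k+1},F(Z_{k+1})u_{k+1}\rangle=\frac{\int t\,h(t)^2\mu(\mathrm dt)}{\int h(t)^2\mu(\mathrm dt)}\ge\int t\,\mu(\mathrm dt)=\langle u_k,F(Z_{k+1})u_k\rangle .
$$

Since $u_k$ is $\mathcal F_k$-measurable, we also have

$$
\mathbb E[\langle u_k,F(Z_{k+1})u_k\rangle\mid\mathcal F_k]\ge\langle u_k,F(Z_k)u_k\rangle-r(Z_k).
$$

Initially $\langle u_0,F(Z_0)u_0\rangle=f(Z_0)$. By induction,

$$
\mathbb E\langle u_k,F(Z_{k+1})u_k\rangle\ge\pi(f)-50(k+1)/\tau_d .
$$

Put $g_k=\langle u_k,\check H(Z_{k+1})u_k\rangle\in[0,2]$. Since $\check H\preceq H$, we obtain $\mathbb Eg_k\le50(k+1)/\tau_d$.

**Growth.** We have

$$
\frac{|x_{k+1}|}{|x_k|}\ge\langle u_k,(\mathrm I-\alpha_0\mathbf A_0(Z_{k+1}))u_k\rangle\ge\Big(1+\frac{\alpha_0}4\Big)\Big(1-\frac{\alpha_0g_k}2\Big)\ge e^{\alpha_0/5-\alpha_0g_k}.
$$

For $\ell\le\tau_d/1000$, the average $\ell^{-1}\sum_{k<\ell}g_k$ has mean at most $1/20$. It is therefore at most $1/10$ with probability at least $1/2$. On that event $|x_\ell|\ge e^{\alpha_0\ell/10}$. ∎

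### D.2 Proof of Theorem 2

In a test problem, $\theta_k=\alpha\sum_{j=1}^k\zeta_j\Gamma_{j+1:k}v(Z_j)$. For $n=2m$, independence of the signs gives

$$
\|\bar\theta_n\|_2^2=\frac{\alpha^2}{m^2}\sum_{j=1}^{n-1}\Big\|\sum_{k=\max(j,m)}^{n-1}\Gamma_{j+1:k}v(Z_j)\Big\|_2^2.\tag{13}
$$

Keeping only the terms $j\ge m$ and using stationarity,

$$
\|\bar\theta_n\|_2^2\ge\frac{\alpha^2}{m^2}\sum_{\ell=0}^{m-1}\Big\|\sum_{k=0}^\ell\Gamma_{1:k}v(Z_0)\Big\|_2^2.\tag{14}
$$

**Part (a).** If $\alpha\tau_d\le2^{-21}$, Proposition 2 applies with $p=2$ and gives $\operatorname{Amp}(\alpha)\le2$. It also bounds each inner norm in (13) by $C/\alpha$. Hence $\operatorname{Loss}(\alpha)\le C$.

**Part (b) when $2^{16}\tau_1\le\tau_d<\infty$.** Take $\mathbf A_0$, $v$ and $(x_k)$ from Proposition 6, with $\alpha_0=\alpha/32$. Let $\ell_*=\lfloor\tau_d/1000\rfloor\ge\tau_d/2000$. If $\alpha\tau_d$ exceeds a large enough universal constant, then

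$$
M:=\|x_{\ell_*}\|_2\ge2^{-1/2}e^{\alpha_0\ell_*/10}\ge\max(2,e^{c\alpha\tau_d}).
$$

Identify $\mathbb C^{2d'}$ with $\mathbb R^{4d'}$. For $|\omega|\le\omega_0:=31\alpha_0$ define

$$
\mathbf A^\omega=\frac{1-e^{i\omega}}\alpha\,\mathrm I+\frac{e^{i\omega}}{32}\mathbf A_0,\qquad\text{so that}\qquad\mathrm I-\alpha\mathbf A^\omega=e^{i\omega}(\mathrm I-\alpha_0\mathbf A_0).
$$

Both $\mathbf A^\omega$ and $\mathbf A^\omega-\pi(\mathbf A^\omega)$ have norm at most one. Since $\pi(\mathbf A_0)$ is symmetric and $\cos\omega\ge1/2$,

$$
\operatorname{Re}\langle x,\pi(\mathbf A^\omega)x\rangle\ge2^{-9}|x|^2 .
$$

Extend $\mathbf A^\omega$ by the identity on the remaining $d-4d'$ coordinates. This defines a test problem in which $\Gamma_{1:k}v(Z_0)=e^{ik\omega}x_k$. In particular $\operatorname{Amp}(\alpha)\ge M$.

For $\ell\ge\ell_*$ put

$$
X_\ell(\omega)=\sum_{k=0}^\ell e^{ik\omega}x_k,\qquad\mathcal E_\ell=\sum_{k=0}^\ell\|x_k\|_2^2 .
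$$

Telescoping the inequality $|x_k|^2-|x_{k-1}|^2\le3\alpha_0|x_{k-1}|^2$ gives $\|x_\ell\|_2^2\le1+3\alpha_0\mathcal E_\ell$. Applying this at $\ell_*$ and then at $\ell$, we get

$$
\alpha_0\mathcal E_\ell\ge M^2/4\ge1,\qquad1+\|x_\ell\|_2^2\le5\alpha_0\mathcal E_\ell.\tag{15}
$$

Let $\lambda$ be normalized arc length on the circle, with $\omega$ the principal argument. By Parseval's identity, $\int\|X_\ell\|_2^2\,\mathrm d\lambda=\mathcal E_\ell$. We show that a third of this integral comes from $|\omega|\le\omega_0$. Write

$$
(1-e^{i\omega})X_\ell(\omega)=x_0-e^{i(\ell+1)\omega}x_\ell+D(\omega),\qquad D(\omega)=\sum_{k=1}^\ell e^{ik\omega}(x_k-x_{k-1}).
$$

By Parseval's identity again, $\int\|D\|_2^2\,\mathrm d\lambda\le\alpha_0^2\mathcal E_\ell$. Since $|1-e^{i\omega}|\ge|\omega|/2$,

$$
\|X_\ell(\omega)\|_2^2\le12\omega^{-2}\big(1+\|x_\ell\|_2^2+\|D(\omega)\|_2^2\big).
$$

Using (15) and $\int_{|\omega|>\omega_0}\omega^{-2}\mathrm d\lambda\le1/(3\omega_0)$, we obtain

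$$
\int_{|\omega|>\omega_0}\|X_\ell\|_2^2\,\mathrm d\lambda\le\Big(\frac{20}{31}+\frac{12}{31^2}\Big)\mathcal E_\ell\le\frac23\mathcal E_\ell .
$$

The arc $|\omega|\le\omega_0$ has measure at most $\alpha/3$. So the mean of $\|X_\ell(\omega)\|_2^2$ over this arc is at least $\mathcal E_\ell/\alpha\ge8M^2/\alpha^2$.

If $n\ge\tau_d$, at least $m/2$ of the indices $\ell<m$ satisfy $\ell\ge\ell_*$. Averaging (14) over the arc shows that $n\|\bar\theta_n\|_2^2\ge8M^2$ for some $\omega$ in it. This proves the bound on $\operatorname{Loss}(\alpha)$ and the last assertion of the theorem.

**Part (b) for the remaining reversible chains.** Now $\tau_d\le2^{16}\tau_1$, where both sides may be infinite. For a large enough constant $C$, the assumption gives $\alpha\tau_1\ge40$.

Let $\mathcal D(g)=\pi(g\,(\mathrm I-\mathrm Q)g)$. The bottom of the spectrum of $\mathrm I-\mathrm Q$ on centered functions is $1/\tau_1$. Hence some bounded nonconstant $g$ satisfies $\mathcal D(g)\le(\alpha/20)\operatorname{Var}_\pi(g)$. Subtract a median from $g$. Then

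$$
\mathcal D(g)\ge\mathcal D(g_+)+\mathcal D(g_-),\qquad\operatorname{Var}_\pi(g)\le\|g_+\|_2^2+\|g_-\|_2^2 .
$$

So some nonzero $h\in\{g_+,g_-\}$ satisfies $\mathcal D(h)\le(\alpha/20)\|h\|_2^2$. The set $S=\{h>0\}$ has $\pi(S)\le1/2$.

The operator $\mathbf 1_S\mathrm Q\mathbf 1_S$ is self-adjoint. For even $\ell$, Jensen's inequality for its spectral measure gives

$$
\|h\|_\infty^2\,\mathbb P(Z_0,\dots,Z_\ell\in S)\ge\pi\big(h\,(\mathbf 1_S\mathrm Q\mathbf 1_S)^\ell h\big)\ge(1-\alpha/20)^\ell\|h\|_2^2 .
$$

Take $\mathbf A=(\frac34-\mathbf 1_S)\mathrm I$ and a constant unit vector $v$. This is a test problem, and each $\Gamma_{1:k}$ is a positive scalar matrix. For even $\ell$,

$$
\|\Gamma_{1:\ell}v\|_2\ge\frac{\|h\|_2^2}{\|h\|_\infty^2}\big\{(1+\alpha/4)(1-\alpha/20)\big\}^\ell ,
$$

which grows exponentially. Thus $\operatorname{Amp}(\alpha)=\infty$. By positivity there is no cancellation in (14), so $\operatorname{Loss}(\alpha)=\infty$ as well. ∎

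## Appendix E Technical lemmas

**Lemma 1.** Assume GAP. Let $\tau=\tau_d$ for matrix-valued functions with the spectral norm, and $\tau=\tau_1$ for functions with values in a Euclidean space. On centered square-integrable functions the following hold.

1. $\|\mathrm R_\eta F\|_2\le2\tau\|F\|_2$ for every $\eta>0$.
2. $\mathrm I-\mathrm Q$ has an inverse of norm at most $\tau$. It equals $\eta^{-1}\sum_{j\ge1}\mathrm P_\eta^j$ for $\eta=1/(4\tau_1)$.
3. For real $f$ and every $\eta>0$, $\|\mathrm R_\eta f\|_4\le C\tau_1\|f\|_4$.

*Proof.* By (2) and (5), $\|\mathrm R_\eta F\|_2\le\tau\|F-\mathrm P_\eta F\|_2\le2\tau\|F\|_2$. This is part 1.

For $\eta=1/(4\tau_1)$, the kernel $\mathrm P_\eta$ therefore has norm at most $1/2$ on centered Euclidean-valued functions. By (5), $\mathrm R_\eta(\mathrm I-\mathrm P_\eta)^{-1}$ inverts $\mathrm I-\mathrm Q$, entrywise for matrices. The norm bound is (2). This is part 2.

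For the same $\eta$, the operator $\mathrm P_\eta^j-\pi$ has norm at most $2^{-j}$ on $L^2$ and at most $2$ on $L^\infty$. By the Riesz-Thorin theorem, its norm on $L^4$ is at most $2^{(1-j)/2}$. Hence $(\mathrm I-\mathrm Q)^{-1}$ has norm at most $C\tau_1$ on centered functions in $L^4$. For general $\eta$, use $\mathrm R_\eta f=(\mathrm I-\mathrm Q)^{-1}(f-\mathrm P_\eta f)$. ∎

The next lemma is a variant of the exponential moment bound of Huang and Li (2024), with a different proof.

**Lemma 2.** Assume GAP. If $0\le g\le1/(8\tau_1)$, then

$$
\mathbb E\prod_{k=0}^{n-1}(1+g(Z_k))\le2\exp(4n\|g\|_2).
$$

*Proof.* We may assume $\eta:=4\|g\|_2>0$. Consider the positive operator $\mathrm Th=\mathrm R_\eta(g\,\mathrm Qh)$. Splitting $g\,\mathrm Qh$ into its mean and its centered part, Lemma 1 gives

$$
\|\mathrm Th\|_2\le\big(\|g\|_2/\eta+2\tau_1\|g\|_\infty\big)\|h\|_2\le\tfrac12\|h\|_2 .
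$$

So $h=\sum_{j\ge0}\mathrm T^j1$ satisfies $h\ge1$, $\|h\|_2\le2$ and $h=1+\mathrm Th$. Applying $1+\eta-\mathrm Q$ to the last identity yields $(1+g)\mathrm Qh=(1+\eta)h-\eta$. Hence

$$
(1+\eta)^{-n}h(Z_n)\prod_{k<n}(1+g(Z_k))
$$

is a supermartingale. Its initial mean is at most $2$, and $h\geq1$, which gives the claim. ∎

**Lemma 3.** Assume GAP. Let $p\ge2$ and $q=2p$. Let $G\ge0$ satisfy $\|G\|_\infty\le1/(32\tau_1)$ and $\|G\|_2\le Lq/n$. Let $(y_k,W_k,Y_k)_{0\le k\le n}$ be adapted, with $W_k$ real and integrable, $W_0=0$ and $Y_k\ge0$. Suppose that

(i) $|y_k|^q\le2W_k+Y_k^q$ for $k\le n$;

(ii) $\mathbb E[W_{k+1}-W_k\mid\mathcal F_k]\le\mathbb E\big[\{G(Z_k)+G(Z_{k+1})\}(|y_k|^q+Y_{k+1}^q)\mid\mathcal F_k\big]$ for $k<n$.

Then $\|y_n\|_p\le C_L\max_k\|Y_k\|_{4p}$, where $C_L$ depends only on $L$.

*Proof.* Put $M=\max_k\|Y_k\|_{2q}$, $g=2(G+\mathrm QG)$ and $D_k=\prod_{j<k}(1+g(Z_j))$. Substituting (i) into (ii) gives

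$$
\mathbb E[W_{k+1}\mid\mathcal F_k]\le(1+g(Z_k))W_k+\mathbb E\big[\{G(Z_k)+G(Z_{k+1})\}(Y_k^q+Y_{k+1}^q)\mid\mathcal F_k\big].
$$

By Cauchy-Schwarz, the last term has mean at most $4\|G\|_2M^q$. Divide by $D_{k+1}$, which is $\mathcal F_k$-measurable and at least one, take expectations, and sum over $k$. This gives $\mathbb E[W_n/D_n]\le4LqM^q$. By (i),

$$
\mathbb E[|y_n|^q/D_n]\le(8Lq+1)M^q .
$$

Lemma 2 gives $\mathbb ED_n\le2e^{16Lq}$. By Cauchy-Schwarz,

$$
\|y_n\|_p^q\le\mathbb E[|y_n|^q/D_n]\;\mathbb ED_n\le2(8Lq+1)e^{16Lq}M^q .
$$

Take $q$-th roots. ∎
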